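# How Fast Can the Learning Rate Grow? A Sharp Criterion for Loss Spikes to Die Out in Batch-Normalized Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In batch-normalized linear regression, a loss spike enlarges the weight norm, which lowers the effective learning rate and ends the spike. This feedback absorbs any constant learning rate. We ask how fast the learning rate may grow before the spikes stop dying out, and answer the question exactly for whitened data. Let $g_t=\log(\eta_{t+1}/\eta_t)$. For regular schedules, gradient descent converges to the minimum loss from a set of initializations of positive measure if and only if $\sum_t g_t^{5/3}<\infty$. The critical growth is therefore $\exp(t^{2/5})$. Below it, the best attainable decay of the spike heights is $g_t^{2/3}$. At and above it, almost every trajectory keeps returning to a loss level that does not depend on the schedule. This tolerance comes from training the scale parameter: if the scale is frozen at its optimal value, the critical growth falls to $t^2$.

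**Keywords:** Loss Spikes, Batch Normalization, Learning Rate Schedule, Adiabatic Invariant

## 1 Introduction

Loss spikes interrupt the training of large models, and normalization layers are one suspected cause. Gao et al. (2026) isolate a mechanism in batch-normalized linear regression with whitened data. As the scale parameter $\alpha$ grows, the effective learning rate crosses a threshold and the weight direction leaves the optimum. The resulting *Rising Edge* increases the weight norm, and this negative feedback ends it in finite time.

That analysis concerns one spike, driven by a quantity that soon saturates. Warm-up and weight decay keep pushing the effective learning rate upward, so spikes recur. Recovery from each spike does not tell us whether the next will be lower or higher. We therefore ask:

*How much sustained growth of the learning rate can the negative feedback absorb, with the spikes still shrinking to zero?*

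The two extremes have been studied. Gradient descent converges for every constant learning rate (Cai et al. 2019). Exponential growth is equivalent to constant weight decay and obstructs convergence (Li and Arora 2020). The obstruction is that the weight norm must keep pace with the learning rate, which forces a mean squared angular error of order $g_t$. This error vanishes for every subexponential schedule, so one might expect all such schedules to be tolerable. We show that they are not.

Our contributions are the following.

- **An exact criterion.** Convergence has positive probability if and only if $\sum_t g_t^{5/3}<\infty$. For $\eta_t\propto\exp(ct^b)$ this means $b<2/5$, whatever the scale learning rate in $(0,1)$.
- **Spike heights on both sides.** If the series diverges, almost every trajectory has excursions of a fixed height forever. If it converges, the excess loss is $O(g_t^{2/3})$ on an open set, and $o(g_t^{2/3})$ only on a null set.
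- **The role of the scale.** Freezing $\alpha$ at its optimum lowers the critical growth to $t^2$. The parameter that triggers the spike of Gao et al. thus improves stability in the long run.

## 2 Related Work

**Normalization and Learning Rate Schedules.** Arora et al. (2018) prove that scale-invariant weights tune their own learning rate. For least squares, Cai et al. (2019) prove convergence to a stationary point for any constant $\eta$ and any $\eta_\alpha\in(0,1]$. Gao et al. (2026) bound the onset time and duration of a Rising Edge. We start from their model and their one-step recursion.

Li and Arora (2020) establish the equivalence between weight decay and growing learning rates. In a toy model they prove recurring errors of order $\sqrt{g}$, a bound that vanishes with the growth rate. Lobacheva et al. (2021) and Li et al. (2026) study instabilities caused by weight decay. To our knowledge, no earlier work locates the boundary of convergence between constant and exponential schedules.

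**Edge of Stability.** Near the stability threshold (Cohen et al. 2021), the oscillation amplitude and the sharpness follow a conservative system to leading order (Lyu et al. 2022; Damian et al. 2022). The energy $E$ used below is the energy of that system. Berthier (2026) computes its slow drift in another model by a formal multiscale expansion. Our question requires rigorous control over infinite time, in a model where the first correction to conservation vanishes.

Generating functions, virial identities and adiabatic invariants are classical tools (Arnold 1989). Our phase-space estimate adapts the bathtub argument behind the Thomas–Fermi exponent $5/3$ (see Lieb and Loss 2001).

## 3 Problem Setup

**Dataset.** The samples $(\mathbf x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, with $d\ge2$, are whitened: $\frac1n\sum_i\mathbf x_i\mathbf x_i^T=\mathbf I$. The least squares solution $\hat{\mathbf w}=\frac1n\sum_iy_i\mathbf x_i$ is assumed nonzero.

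**Linear Model and Risk.** The model predicts $\alpha\langle\mathbf x,\mathbf w\rangle/\|\mathbf w\|$, and $\mathcal R$ is half its mean squared error. Following Gao et al., set

$$\rho=\frac{\langle\hat{\mathbf w},\mathbf w\rangle}{\|\mathbf w\|},\qquad \rho^\perp=\sqrt{\|\hat{\mathbf w}\|^2-\rho^2},\qquad \tau=\frac{\rho^\perp}{|\rho|}.$$

A Rising Edge is a period during which $\tau$ increases. The normalized excess loss is

$$\mathcal L=\frac{\mathcal R-\inf\mathcal R}{\|\hat{\mathbf w}\|^2}=\frac{(\alpha-\rho)^2+(\rho^\perp)^2}{2\|\hat{\mathbf w}\|^2}.$$

**Gradient Descent.** Write $\varepsilon=\eta_\alpha$ for the scale learning rate. Starting from $\mathbf w_0\neq0$, the iteration is

$$\mathbf w_{t+1}=\mathbf w_t+\frac{\eta_t\alpha_t}{\|\mathbf w_t\|}\Big(\hat{\mathbf w}-\rho_t\frac{\mathbf w_t}{\|\mathbf w_t\|}\Big),\qquad \alpha_{t+1}=\alpha_t+\varepsilon(\rho_t-\alpha_t).\tag{1}$$

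The scale is *trained* if $\varepsilon\in(0,1)$. It is *frozen* if $\varepsilon=0$ and $\alpha_t=\|\hat{\mathbf w}\|$. Measure refers to Lebesgue measure on $(\mathbf w_0,\alpha_0)$, or on $\mathbf w_0$ in the frozen case.

**Schedule.** Throughout, $g_t=\log(\eta_{t+1}/\eta_t)$ is positive and nonincreasing. Put $\nu_t=\log(g_t/g_{t+1})$.

**Assumption 1** (Regular Schedule). *As $t\to\infty$, we have $g_t=\Omega(1/t)$, $\nu_t=O(1/t)$ and $\nu_{t+1}-\nu_t=O(1/t^2)$.*

This holds for $\eta_t=\eta_0(t+1)^\gamma$ with $\gamma>0$, and for $\eta_t=\eta_0\exp(ct^b)$ with $c>0$ and $0<b\le1$.

## 4 Main Results

### 4.1 Trained Scale

**Theorem 1** (Criterion for Convergence). *Let $\varepsilon\in(0,1)$ and suppose Assumption 1 holds. The set of initializations with $\mathcal L_t\to0$ has positive measure if and only if*

$$\sum_t g_t^{5/3}<\infty.$$

For $\eta_t=\eta_0\exp(ct^b)$, the condition is $b<2/5$. At $b=2/5$ it fails however small $c$ is.

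The criterion also determines how fast weight decay must be removed. Suppose that $\eta$ is constant and the leading $\mathbf w_t$ in (1) is multiplied by $1-\lambda_t$. Dividing $\mathbf w_t$ by $\prod_{j<t}(1-\lambda_j)$, as in Li and Arora (2020), gives (1) with $g_t=-\log[(1-\lambda_t)(1-\lambda_{t+1})]$. For $\lambda_t=\lambda_0(t+1)^{-s}$ with $\lambda_0\in(0,1)$ and $0<s\le1$, convergence thus has positive measure exactly when $s>3/5$.

Theorem 1 follows from two more precise statements. The first does not need Assumption 1.

**Theorem 2** (Persistent Spikes). *For each $\varepsilon\in(0,1)$ there is $\tau_*>0$, depending only on $\varepsilon$, such that the following hold whenever $\sum_tg_t^{5/3}=\infty$.*

1. *For almost every initialization, $\limsup_t\tau_t\ge\tau_*$. Hence $\limsup_t\mathcal L_t\ge\tau_*^2/(2+2\tau_*^2)$.*
2. *If $g_t\to0$ and $\alpha_0\rho_0>0$, then $\liminf_t\tau_t=0$.*

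When both parts apply, the direction comes arbitrarily close to the optimum and is thrown back to a fixed angle, infinitely often.

**Theorem 3** (Fading Spikes). *Let $\varepsilon\in(0,1)$. Suppose Assumption 1 holds and $\sum_tg_t^{5/3}<\infty$.*

1. *On a nonempty open set of initializations, $\mathcal L_t=O(g_t^{2/3})$ and $\liminf_t\mathcal L_t/g_t<\infty$.*
2. *For almost every initialization, $\limsup_t\mathcal L_t/g_t^{2/3}>0$.*

Almost every trajectory in this open set therefore spikes forever, between troughs of size $O(g_t)$ and peaks of order $g_t^{2/3}$. For polynomial schedules the peaks decay as $t^{-2/3}$, whatever the degree.

**Remark 1.** We do not claim convergence from almost every initialization. Lemma 8 gives an explicit open set of convergent states near the minimum at any sufficiently late time. Its preimage at time zero is open and nonempty, but it may be small and may require a large $\alpha_0$.

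### 4.2 Frozen Scale

**Theorem 4** (Quadratic Threshold). *Let the scale be frozen and $\eta_t=\eta_0(t+1)^\gamma$.*

1. *If $0<\gamma<2$, then $\mathcal L_t=O(t^{-(2-\gamma)/3})$ on a nonempty open set of initializations.*
2. *If $\gamma>2$, then $\mathcal L_t\not\to0$ for almost every initialization.*

## 5 Proof Overview

Rescaling $\hat{\mathbf w}$, $\alpha$ and $\eta_t$ by constants, we assume $\|\hat{\mathbf w}\|=1$. We write $X$ and $X_+$ for values at times $t$ and $t+1$, and $\Delta X=X_+-X$.

### 5.1 Logarithmic Coordinates

Let $k=\eta_t\alpha\rho/\|\mathbf w\|^2$ be the effective learning rate, and let $v=\tau^2$. When $\alpha,\rho,\tau>0$, define

$$q=\log\tau,\qquad P=\log\frac{\eta_t\rho^2}{2\|\mathbf w\|^2},\qquad \beta=\log\frac\alpha\rho .$$

Then $k=2e^{P+\beta}$, and $\beta$ measures the lag of the scale behind its current best value.

**Lemma 5** (Exact Dynamics). *If $\alpha,\rho,\tau>0$, then*

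$$\Delta P=g-2\log\frac{1+k^2v}{1+kv},\qquad \beta_+=\log\big(\varepsilon+(1-\varepsilon)e^\beta\big)+\tfrac12\Delta\log(1+v).\tag{2}$$

*If also $k>1$, then $p:=\Delta q=\log\frac{k-1}{1+kv}$. With $u=\tau\tau_+$ and $\psi(p)=\log\frac{1+e^p}2$,*

$$\begin{aligned}P+\beta&=\psi(p)-\log(1-u),\\ P_++\beta&=g+\psi(p)+\log(1-u)-2\log(1+v_+).\end{aligned}\tag{3}$$

For small $\kappa$, define the box $\mathcal B_\kappa=\{0<\tau\le\kappa,\ |P|\le\kappa,\ |\beta|\le\kappa\}$. In this box,

$$p=O(\kappa),\qquad v_+=(1+O(\kappa))v,\qquad \Delta P=g-(4+O(\kappa))v.\tag{4}$$

**Lemma 6** (Trapping). *For each small $\kappa$ there is $\tau_*>0$ with the following property, for trained or frozen scale. Suppose $\sum_t g_t=\infty$, $\tau_t\neq0$ for all $t$, $\rho_t>0$ for large $t$, and $\limsup_t\tau_t<\tau_*$. Then the trajectory eventually stays in $\mathcal B_\kappa$.*

### 5.2 Spikes Expand Area

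The following heuristic explains the exponent and is not used in the proofs. A spike of angular height $\delta$ lowers $P$ by about $\delta$, so spikes recur every $\delta/g$ steps. One cycle encloses an area of about $\delta^3/g$ in the $(q,P)$ plane. If area were conserved, we would have $\delta\asymp g^{1/3}$. However, the lag $\beta$ multiplies area by $1+\Theta(\delta^3)$ in each spike. This is a growth rate of $\delta^2g\asymp g^{5/3}$ per step.

To make this precise, fix a time $T$ and a value of $\beta_T$. Let $G$ be the set of $z=(q_T,P_T)$ whose trajectory lies in $\mathcal B_\kappa$ for all $t\ge T$. Define

$$F_t(z)=(q_t,P_t),\qquad J_t=\det DF_t,\qquad h=P^2+v,\qquad S_t=\sum_{j=T}^{t-1}v_jh_j.$$

**Lemma 7** (Area Growth). *Let $\varepsilon\in(0,1)$. There are $\kappa,c_0>0$, depending only on $\varepsilon$, such that every $F_t$ is injective on $G$, and $\inf_{t\ge T}J_te^{-2c_0S_t}>0$ for each $z\in G$.*

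Little area is available near the minimum. This lemma therefore forces most trajectories into higher spikes, which in turn expand area faster.

### 5.3 An Adiabatic Invariant

For convergence we use the energy

$$E=\tfrac14p^2+2v+U,\qquad U=-gq.$$

Set $\delta_t=g_t^{1/3}$ in the setting of Theorem 3, and $\delta_t=g_t^{1/3}(\eta_t/\eta_0)^{1/6}$ in the setting of Theorem 4(1). We show that $E_t/\delta_t^2$ barely changes over infinite time.

**Lemma 8** (Energy Bound). *In either setting, let $T$ be sufficiently large. Suppose $\alpha_T,\rho_T>0$ and*

$$g_T^2<v_T<2g_T^2,\qquad |P_T|<\delta_T/2,\qquad |\beta_T|<2g_T^2.\tag{5}$$

*Then for all $t\ge T$ we have $0<\tau_t<1$, $E_t\le\delta_t^2$, $P_t=O(\delta_t)$ and $\beta_t=O(v_t+g_t)$.*

## 6 Conclusion

In whitened linear regression, the negative feedback of batch normalization can absorb a regular growing schedule exactly when $\sum_t g_t^{5/3}$ is finite. Training the scale raises the critical growth from $t^2$ to $\exp(t^{2/5})$. Our proofs rely on the identities (3), and we do not claim the same exponents for other covariances. That extension, the size of the convergent set, and the frozen case $\gamma=2$ remain open.

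## Appendix A Proofs of Lemmas 5 and 6

In Appendices A and B, the constants $C$ and those in $O(\cdot)$ depend only on $\varepsilon$ unless stated otherwise. In particular, they do not depend on $\kappa$. Constants $C(z)$ may depend on the trajectory.

**Proof of Lemma 5.** Let $\mathbf w^\perp$ be the component of $\mathbf w$ orthogonal to $\hat{\mathbf w}$. As in Gao et al., (1) gives

$$\langle\hat{\mathbf w},\mathbf w_+\rangle=(1+kv)\langle\hat{\mathbf w},\mathbf w\rangle,\qquad \mathbf w_+^\perp=(1-k)\mathbf w^\perp,\qquad \|\mathbf w_+\|^2=(1+k^2v)\|\mathbf w\|^2.$$

In particular, for $k>0$,

$$\tau_+=\frac{|k-1|\,\tau}{1+kv}.\tag{A1}$$

Since $2e^P=\eta_t\langle\hat{\mathbf w},\mathbf w\rangle^2/\|\mathbf w\|^4$ and $\rho=(1+v)^{-1/2}$, we obtain (2). For $k>1$, solving (A1) for $k$ gives

$$k=\frac{1+e^p}{1-u},\qquad 1+kv=\frac{1+v}{1-u},\qquad 1+k^2v=\frac{(1+v)(1+v_+)}{(1-u)^2}.$$

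Substituting into $k=2e^{P+\beta}$ and (2) proves (3). ∎

**Proof of Lemma 6.** Take $\tau_*$ to be a sufficiently small multiple of $\kappa$, and consider only large $t$. Then $\rho$ and $\alpha$ are $1+O(\tau_*^2)$, so $\beta=O(\tau_*^2)$. It remains to bound $P$.

By (A1), $k\tau(1-\tau\tau_+)\le\tau+\tau_+$. Hence $kv\le4\tau_*^2$, and the decrement $D:=g-\Delta P$ satisfies

$$D\le2k^2v\le16(v+v_+)<\kappa/4.$$

We use two further bounds.

- If $P\ge\kappa/2$, then $k\ge2+\kappa/2$ and $v_+\ge(1+\kappa/2)v$. Thus $D\le C\Delta v/\kappa$.
- If $P\le-\kappa/2$, then $0<k\le2-\kappa/2$ and $-\Delta v\ge k(2-k)v$. Thus $D\le-C\Delta v/\kappa$.

Over any run of consecutive times in one of these cases, the sum of $D$ is therefore at most $C\tau_*^2/\kappa<\kappa/4$.

If $P$ ever exceeded $\kappa$, it would stay above $\kappa/2$ forever. Then $v\to\infty$, a contradiction. Since $\sum g=\infty$, $P$ also cannot stay at or below $-\kappa/2$ forever. Once above that level, it can undershoot it by less than $\kappa/4$ in the crossing step, and by less than another $\kappa/4$ in the ensuing run. So eventually $|P|\le\kappa$. ∎

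## Appendix B Detailed Proofs for Persistent Spikes

### B.1 Proof of Lemma 7

**Injectivity.** The box is convex in $(q,P,\beta)$. On it, the one-step map has derivative

$$\begin{pmatrix}1&2&2\\0&1&0\\0&0&1-\varepsilon\end{pmatrix}+O(\kappa).$$

For two trajectories in the box, put $\ell=\frac\varepsilon8|q-q'|+|P-P'|$. If $|\beta-\beta'|\le\ell$, integrating the derivative along the segment between them gives

$$\ell_+\ge(1-\varepsilon/2-C\kappa)\ell,\qquad |\beta_+-\beta_+'|\le(1-\varepsilon+C\kappa)\ell\le\ell_+ .$$

At time $T$ we have $\beta=\beta'$. By induction, distinct points of $G$ have $\ell_t>0$ for all $t$.

**Exact recursion for the area.** Regard all variables as functions of $z$, and set

$$m=\frac u{1-u},\qquad \sigma=\frac v{1+v},\qquad a=\psi'(p)+m,\qquad \mu=\frac{(1-\varepsilon)e^\beta}{\varepsilon+(1-\varepsilon)e^\beta}.$$

Differentiating (3) and (2) gives

$$\begin{aligned}d(P+\beta)&=a\,dp+2m\,dq,\\ d(P_++\beta)&=a\,dp-(2m+4\sigma_+)\,dq_+,\\ d\beta_+&=\mu\,d\beta+\sigma\,dp+(\Delta\sigma)\,dq_+.\end{aligned}\tag{B1}$$

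Let $\Omega=dq\wedge dP=J_t\,dq_T\wedge dP_T$. While $\Omega\neq0$, define $A$ and $B$ by

$$dq\wedge d\beta=A\,\Omega,\qquad d\beta\wedge dp=B\,\Omega.$$

Initially $A_T=B_T=0$. The first two lines of (B1) imply

$$a\,dq\wedge dp=(1+A)\Omega,\qquad \Omega_+=dq_+\wedge(a\,dp-d\beta)=(1+B)\Omega.\tag{B2}$$

Wedging $dq_+$ with the third line gives

$$(1+B)A_+=\mu(A-B)+\sigma(1+A)/a.\tag{B3}$$

Subtracting the second line of (B1) from the first line at time $t+1$ yields

$$a_+dp_+=a\,dp-d\beta+d\beta_+-\Gamma\,dq_+,\qquad \Gamma=2m+2m_++4\sigma_+.$$

Wedging $d\beta_+$ with this identity, and using (B1) and (B2), gives

$$a_+B_+=\frac{(\mu a+\sigma)B}{1+B}+\Delta\sigma+\Gamma A_+.\tag{B4}$$

**Sizes of the terms.** In the box,

$$a=\tfrac12+O(\kappa),\qquad \mu=1-\varepsilon+O(\kappa),\qquad \Delta\sigma=O(\kappa v),\qquad \Gamma=(8+O(\kappa))v.$$

As long as $|A|\le3v/\varepsilon$ and $|B|\le v$, equations (B3) and (B4) give

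$$A_+=(1-\varepsilon)A+2v+O(|B|+\kappa v),\qquad B_+=(1-\varepsilon)B+O(\kappa v).$$

Divide by $v_+=(1+O(\kappa))v$. For small $\kappa$, induction shows that $|A|\le3v/\varepsilon$ and $B=O(\kappa v)$ at all times. In particular $J_t>0$.

Similarly, (2) gives $|\beta_+|/v_+\le(1-\varepsilon/2)|\beta|/v+C\kappa$. So for all large $t$, depending on $z$,

$$A=(2/\varepsilon+O(\kappa))v,\qquad \beta=O(\kappa v),\qquad \mu=1-\varepsilon+O(v).$$

The rest of the proof concerns such $t$.

**Growth.** Put $Y=aB=O(\kappa v)$. Equation (B4) becomes

$$\varepsilon Y=\Delta(\sigma-Y)+\frac{16}\varepsilon v^2+O(\kappa v^2).$$

Let $f=1/\psi'(p)=1+e^{-p}$. Then $\log(1+B)=fY+O(\kappa v^2)$.

By (3) and (4), $\Delta\psi(p)=\Delta P+O(\kappa v)\ge-(4+O(\kappa))v$. It follows that $\Delta f\le(8+O(\kappa))v$. Now multiply the last display by $f=2+O(\kappa)$ and use

$$f\Delta(\sigma-Y)=\Delta[f(\sigma-Y)]-(\sigma_+-Y_+)\Delta f,\qquad \sigma_+-Y_+=(1+O(\kappa))v.$$

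This gives

$$\varepsilon\log(1+B)\ge\Delta[f(\sigma-Y)]+\Big(\frac{32}\varepsilon-8-O(\kappa)\Big)v^2.$$

The first term on the right telescopes and is bounded. Hence

$$\log J_t\ge\sum_{j=T}^{t-1}v_j^2-C(z).\tag{B5}$$

Finally, $P=\psi(p)+O(v)$ and $\Delta v=(e^{2p}-1)v$. Thus $P\Delta v\ge\frac12p^2v-Cv^2$ and $h\le p^2+Cv$. Since $v_+\Delta P\ge-Cv^2$, we obtain

$$vh\le2\Delta(Pv)+Cv^2.\tag{B6}$$

Summing gives $S_t\le C\sum_{j=T}^{t-1}v_j^2+C(z)$. With (B5), this proves the lemma. ∎

### B.2 Proof of Theorem 2

Take $\kappa$ from Lemma 7 and $\tau_*$ from Lemma 6. Monotonicity of $g_t$ and $\sum g_t^{5/3}=\infty$ imply $\sum g_t=\infty$.

**Reduction to $G$.** Each step of (1) is a real-analytic self-map of the connected set $(\mathbb R^d\setminus\{0\})\times\mathbb R$. For fixed $\alpha$, its Jacobian determinant tends to $1-\varepsilon\ne0$ as $\|\mathbf w\|\to\infty$. Its critical set is therefore null, so preimages of null sets are null. In particular, almost every trajectory has $\tau_t\ne0$ for all $t$.

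Suppose $\limsup\tau_t<\tau_*$. Since $\langle\mathbf w_+,\mathbf w\rangle>0$, the sign of $\rho_t$ is eventually constant. By the symmetry $(\mathbf w,\alpha)\mapsto(-\mathbf w,-\alpha)$, we may take it to be positive. Lemma 6 then traps the trajectory from some time $T$ on.

The variables $(q,P,\beta,\mathbf w^\perp/\|\mathbf w^\perp\|)$ are smooth coordinates on $\{\alpha,\rho,\tau>0\}$. By Fubini's theorem, it suffices to prove $|G|=0$ for every $T$ and $\beta_T$.

By Lemma 7, $G$ is the union over $N\in\mathbb N$ of the bounded sets

$$G_N=\{z\in G:\ q_T\ge-N,\ \ J_t\ge e^{2c_0S_t}/N\ \text{ for all }t\ge T\}.$$

**A phase-space bound.** Let $r>0$. If $z\in G_N$ and $h_t\le re^{c_0S_t}$, then $1\le NJ_t\min(1,r^2/h_t^2)$. Change variables by the injective map $F_t$, and use $v\,dq=\tau\,d\tau$:

$$\begin{aligned}\int_{G_N}v_t\,\mathbf 1\{h_t\le re^{c_0S_t}\}\,dz&\le N\int_{\mathbb R}\int_0^\infty\min\Big(1,\frac{r^2}{(P^2+\tau^2)^2}\Big)\tau\,d\tau\,dP\\&=\tfrac83Nr^{3/2}.\end{aligned}\tag{B7}$$

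**Proof of part 1.** Fix $\zeta>0$ and take $r=\zeta g_t^{2/3}$. Where the indicator in (B7) vanishes,

$$g_t^{2/3}v_t\le\zeta^{-1}e^{-c_0S_t}\Delta S_t.$$

Because $0\le\Delta S_t\le1$, these terms sum to at most $C/\zeta$. For every horizon $H$ we conclude that

$$\int_{G_N}\sum_{t=T}^Hg_t^{2/3}v_t\,dz\le\frac C\zeta|G_N|+\frac83N\zeta^{3/2}\sum_{t=T}^Hg_t^{5/3}.$$

On the other hand, (4) gives $5v\ge g-\Delta P$. Since $g$ is monotone and $|P|\le1$, summation by parts yields

$$5\sum_{t=T}^Hg_t^{2/3}v_t\ge\sum_{t=T}^Hg_t^{5/3}-2g_T^{2/3}.$$

Combine the two bounds, divide by $\sum_{t=T}^Hg_t^{5/3}$, and let $H\to\infty$. This gives $|G_N|\le\frac{40}3N\zeta^{3/2}$. As $\zeta$ is arbitrary, $|G_N|=0$.

**Proof of part 2.** By symmetry, assume $\alpha_0,\rho_0>0$. Both then remain positive. Suppose $\liminf\tau_t>0$.

By (A1), $\tau_+\le\max(\tau,1/\tau)$, so $\tau_t$ is bounded. Hence $\rho_t$ and $\alpha_t$ lie between positive constants, and $k$ is comparable to $s:=\eta_t/\|\mathbf w\|^2$. For some $c>0$ and all large $t$,

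$$s_+=\frac{e^gs}{1+k^2v}\le\frac{e^gs}{1+cs^2}.$$

Since $g\to0$, the finite number $L=\limsup s_t$ satisfies $L\le\max_{0\le x\le L}x/(1+cx^2)$. So $L=0$, and eventually $k\le1$. By (2), $\Delta P\ge g$ from then on, and $P\to\infty$. This contradicts $2e^P=s\rho^2\to0$. ∎

### B.3 Proof of Theorem 3(2)

If $\mathcal L_t=o(g_t^{2/3})$, then $v_t=o(g_t^{2/3})$. By the reduction in B.2, it suffices to show that the set $G'\subset G_N$ on which the latter holds is null.

Put $\Lambda_H=\sum_{t=T}^Hg_t$, which tends to infinity. By (4),

$$\Lambda_H/5-1\le\sum_{t=T}^Hv_t\le\Lambda_H/3+1.$$

Let $\omega_t=g_t^{-2/3}$. Assumption 1 gives $\Delta\omega\to0$, and on $G'$ we have $\omega v\to0$. Multiplying (B6) by $\omega$ and summing by parts therefore gives

$$\sum_{t=T}^H\omega_tv_th_t=o(\Lambda_H).$$

For every $\zeta>0$ and $z\in G'$, it follows that

$$\liminf_{H\to\infty}\frac1{\Lambda_H}\sum_{t=T}^Hv_t\,\mathbf 1\{h_t\le\zeta g_t^{2/3}\}\ge\frac15.$$

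Fatou's lemma and (B7) give $|G'|/5\le\frac83N\zeta^{3/2}$. Hence $|G'|=0$. ∎

### B.4 Proof of Theorem 4(2)

Here $\mathcal L=1-\rho$, and $\beta=\frac12\log(1+v)$ when $\rho>0$. Define $G$ using this value of $\beta_T$. Lemma 6 and the null-set argument of B.2, applied to $\mathbf w$ alone, reduce the claim to $|G|=0$ for one small $\kappa$.

The one-step map of $(q,P)$ has derivative $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)+O(\kappa)$ on a convex set, so it is injective there. Since $d\beta=\sigma\,dq$, equation (B2) holds with $A=0$ and $B=\sigma/a$. By (4),

$$\Delta\log J=(2+O(\kappa))v\ge(\tfrac12-C\kappa)(g-\Delta P).$$

Thus $J_t\ge\frac12(\eta_t/\eta_T)^{1/2-C\kappa}$.

As $\gamma>2$, we may choose $\kappa$ so that the reciprocals of these lower bounds are summable. The integral of $v\,dq\,dP$ over the box is finite, so changing variables gives $\int_G\sum_tv_t\,dz<\infty$. But (4) gives $\sum_tv_t=\infty$ everywhere on $G$. Hence $|G|=0$. ∎

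## Appendix C Detailed Proofs for Fading Spikes

Constants may now depend on the schedule. They do not depend on $T$, the horizon $H$, or the trajectory.

### C.1 Proof of Lemma 8

In both settings, $\delta_t$ is eventually nonincreasing, and for some $c>0$ and all large $t$,

$$\delta_t=O(t^{-c}),\qquad \vartheta_t:=\log\frac{\delta_t^2}{\delta_{t+1}^2}=O(1/t),\qquad \frac ct\le g_t\le\delta_t^3,\qquad \sum_t\delta_t^2g_t<\infty.\tag{C1}$$

In the trained case, monotonicity and summability give $g_t=O(t^{-3/5})$, and $\vartheta=\frac23\nu$. In the frozen case, $\delta_t\asymp t^{-(2-\gamma)/6}$, $\vartheta=\frac23\nu-\frac13g$, and $g=\gamma\nu+O(t^{-2})$.

**Induction hypothesis.** Suppose that for $T\le t\le H$ we have $\alpha,\rho>0$, $k>1$, $0<\tau<1$ and $E\le\delta^2$. In the trained case, suppose also that

$$|\chi|\le M\delta^2(v+g),\qquad \chi:=\beta-pv/\varepsilon.\tag{C2}$$

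The constant $M\ge1$ is fixed below, and $T$ is so large that $M\delta_T\le1$.

At time $T$, condition (5) gives $p_T=2P_T+O(\delta_T^2)$ and $U_T=O(g_T\log T)$, and in the trained case $\chi_T=O(g_T^2)$. So the hypothesis holds for $H=T$, with $E_T\le\delta_T^2/2$. We extend it to time $H+1$.

**One-step estimates.** The hypothesis and (3) give $p,P=O(\delta)$ and $0\le v,U\le\delta^2$. From (2),

$$\Delta P=g-4v+O(\delta v),\qquad \Delta\beta=O(\delta(v+g)).$$

The next state therefore has $\alpha_+,\rho_+>0$, $k_+>1$, $p_+=O(\delta)$ and $v_+=(1+O(\delta))v$. Since $u_+/u=e^{p+p_+}$, differencing the first identity of (3) gives

$$\Delta p=2g-8v+O(\delta(v+g))=-8v+O(\delta^3).\tag{C3}$$

In the trained case, (2) also gives

$$\beta_+=(1-\varepsilon)\beta+pv+O(\delta^2(v+g)).$$

As $\Delta(pv)=O(\delta^2v)$, we obtain $\chi_+=(1-\varepsilon)\chi+O(\delta^2(v+g))$, with a constant independent of $M$. The quantity $\delta^2(v+g)$ changes by a factor $1+o(1)$ per step. Choosing $M$ large, and then $T$ large, propagates (C2).

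Only the energy bound remains.

**Negligible terms.** Write $X\equiv X'$ if

$$\sum_{t=T}^H\frac{X_t-X'_t}{\delta_t^2}\to0\quad\text{as }T\to\infty,$$

uniformly in $H$ and the trajectory. We use three rules.

(N1) *Any $O(\delta^4(v+g))$ term is $\equiv0$.* Indeed, $3v\le g-\Delta P$. The series $\sum\delta^2g$ converges, and summation by parts gives $\sum_{t=T}^H\delta^2\Delta P=O(\delta_T^3)$.

(N2) *Any $O(\delta^3/t)$ term is $\equiv0$, and so is $\Delta Z$ if $Z=O(\delta^3)$.* The first claim follows from $\sum\delta/t<\infty$. The second follows by summation by parts, using $\vartheta=O(1/t)$.

(N3) *Any $O((v+g)\log t/t)$ term is $\equiv0$.* Put $\omega=\log t/(t\delta^2)$ and use $3v\le g-\Delta P$ again. We have $\omega g\le\delta\log t/t$, which is summable. Also $\omega P=O(t^{-2/3}\log t)$ and $\Delta\omega=O(\omega/t)$, so summation by parts gives $\sum_{t=T}^H\omega\Delta P\to0$.

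By (C3),

$$\Delta(v^2)=4pv^2+O(\delta^4v),\qquad \Delta(p^2v)=2p^3v-16pv^2+O(\delta^4v).$$

Rules (N1) and (N2) then yield

$$pv^2\equiv0,\qquad p^3v\equiv0.\tag{C4}$$

**Energy balance.** Subtract the second identity of (3) from the first at time $t+1$:

$$\Delta\psi(p)=g+\Delta\beta+\Phi,\qquad \Phi=\log(1-u)+\log(1-u_+)-2\log(1+v_+).$$

We multiply by $\bar p=(p+p_+)/2$ and treat the terms in turn.

Let $K(p)=\int_0^px\psi'(x)\,dx=p^2/4+O(|p|^3)$. Then

$$\Delta K-\bar p\,\Delta\psi=\int_p^{p_+}(x-\bar p)\psi'(x)\,dx=O(|\Delta p|^3)=O(\delta^4(v+g)).$$

So $\bar p\,\Delta\psi\equiv\Delta(p^2/4)$.

Since $u=v_+e^{-p}$ and $u_+=v_+e^{p_+}$, Taylor expansion gives

$$\Phi=-v_+(4+\Delta p+p^2)+O(\delta^3v),\qquad \Delta u=v_+\big(2\bar p+\bar p\,\Delta p+\tfrac13p^3\big)+O(\delta^4v).$$

Consequently,

$$\bar p\,\Phi+2\Delta u=-8pv^2-\tfrac13p^3v+O(\delta^4v).$$

By (C4) and $u-v=O(\delta^3)$, we get $\bar p\,\Phi\equiv-2\Delta v$.

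Next, $g\Delta p=\Delta(gp)-p_+\Delta g\equiv0$, so $g\bar p\equiv gp$. Moreover,

$$\Delta U=-g_+p+(e^{-\nu}-1)U\equiv-gp-\nu U.$$

Adding these relations gives

$$\Delta E\equiv\bar p\,\Delta\beta-\nu U.\tag{C5}$$

**Virial identity.** Considering $v\ge g$ and $v<g$ separately shows that $v|q|=O((v+g)\log t)$. By (C3),

$$\Delta(pq)=q\,\Delta p+pp_+=4E-6U+O\big(\delta^3+(v+g)\log t\big).$$

Also $pq=O(\delta^3/g)=O(t\delta^3)$. Assumption 1 and (N2) therefore give

$$\nu\Delta(pq)=\Delta(\nu pq)-p_+q_+\Delta\nu\equiv0.$$

Multiplying the previous identity by $\nu$ and using (N2) and (N3), we obtain

$$\nu U\equiv\tfrac23\nu E.\tag{C6}$$

**The contribution of the scale.** In the trained case, (C2)–(C4) give

$$\bar p\,\Delta\beta=\Delta(p\beta)-\tfrac12(\beta+\beta_+)\Delta p=\Delta(p\beta)+\frac8\varepsilon pv^2+O(\delta^4(v+g))\equiv0.$$

In the frozen case $\sum\delta g<\infty$, so the proof of (N1) also applies to $O(\delta^3(v+g))$ terms. Here

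$$\bar p\,\Delta\beta=p^2v+O(\delta^3v),\qquad \Delta(p^3)=3p^2(2g-8v)+O(\delta^3(v+g)).$$

Using (N2), (N3), (C6) and $g=\gamma\nu+O(t^{-2})$, we find

$$\bar p\,\Delta\beta\equiv\tfrac14gp^2=g(E-U-2v)\equiv\tfrac13gE.$$

In both cases, (C5) and (C6) now give $\Delta E\equiv-\vartheta E$.

**Closing the induction.** The one-step estimates give $\Delta E=O(\delta^3)$. Therefore

$$\delta^2\Delta(E/\delta^2)=e^\vartheta E_+-E=\Delta E+\vartheta E+O(\delta^3/t)\equiv0.$$

By the definition of $\equiv$, this means

$$\frac{E_{H+1}}{\delta_{H+1}^2}=\frac{E_T}{\delta_T^2}+o(1)\le\frac12+o(1).$$

For large $T$ the right side is below $1$, which completes the induction. The bounds on $P$ and $\beta$ follow from (3) and (C2), or from $\beta=\frac12\log(1+v)$ in the frozen case. ∎

### C.2 Proofs of Theorem 3(1) and Theorem 4(1)

The trajectories of Lemma 8 satisfy $\mathcal L=O(v+\beta^2)=O(v+g)=O(\delta^2)$. This gives both stated rates. Since $3v\le g-\Delta P$, $P$ is bounded and $\sum g=\infty$, we have $v_t\le g_t$ infinitely often. Hence $\liminf\mathcal L_t/g_t<\infty$.

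The set (5) is open and contains states with $\alpha_T=1$. Its preimage at time zero is open by continuity. To show that this preimage is nonempty, we prove that any state with $\rho,\tau>0$ and $\alpha\ge1$ has a one-step preimage of the same kind, for any learning rate $\eta>0$.

Work in the plane spanned by $\hat{\mathbf w}$ and the target $\mathbf w_+$. Let $\mathbf w_+$ have polar coordinates $(r_+,\theta_+)$ measured from $\hat{\mathbf w}$, with $0<\theta_+<\pi/2$. For $\theta\in(\theta_+-\pi/2,\,0)$, put $\phi=\theta_+-\theta$. Let $\mathbf w$ have polar coordinates $(r_+\cos\phi,\theta)$, and set

$$\alpha=\frac{\alpha_+-\varepsilon\cos\theta}{1-\varepsilon}\ge1.$$

The vector $\mathbf w_+-\mathbf w$ is orthogonal to $\mathbf w$ and has length $r_+\sin\phi$. So (1) maps $(\mathbf w,\alpha)$ to $(\mathbf w_+,\alpha_+)$ exactly when

$$r_+^2\sin\phi\cos\phi+\eta\alpha\sin\theta=0.$$

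The left side is continuous in $\theta$, positive at $\theta=0$, and negative at $\theta=\theta_+-\pi/2$. It therefore has a root in between. Applying this construction $T$ times produces the required initialization. ∎
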